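\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\cosim}{cosim}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\title{Total Angle Bounds for the Nonlinear Inverse Power Method:\\ Definable Norms and Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a compactly embedded pair of norms, the inverse power method is known to approach an eigenvector along a subsequence. We control the whole iteration by bounding the sum of the angles between consecutive primal and dual iterates. For norms on \(\R^n\) from a family definable in an o-minimal structure, this sum is bounded by a constant that depends only on the family. No smoothness or strict convexity is required. For the graph \(p\)-Laplacian, the constant depends on the number of vertices, but not on \(p\), the weights, or the initial vector. Consequently, the smallest relative duality gap among \(N\) iterates is \(O(N^{-2})\) for definable norms, while compactness alone gives \(O(N^{-1})\). Both exponents are optimal. In infinite dimensions, we treat the \(p\)-Dirichlet energy and the \(L^r\)-norm on a compact metric graph, for all \(1<p\le r<\infty\). Here the sum of the angles is bounded on sublevel sets of the Rayleigh quotient, the full spectrum is discrete, and the whole sequence converges in \(W^{1,p}\) from every initial datum, at least at an algebraic rate.
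\end{abstract}

\tableofcontents

\section{Introduction}\label{sect:intro}
Optimal embedding constants, spectral clusterings of graphs, and asymptotic profiles of nonlinear diffusions are all described by critical points of a quotient of two norms. The standard tool for computing such points is the inverse power method. In the linear case its behavior can be read off from the spectral theorem. Much less is known in the nonlinear case, especially when the iterates approach a higher eigenvalue, whose eigenvectors may form a continuum.

Let \((Y,|\cdot|_H)\) be a real Banach space, and let \(X\neq\{0\}\) be a subspace with a second norm \(|\cdot|_J\). Our standing assumption is that
\begin{equation}\label{eq:compact}
B_J\coloneqq\{u\in X\mid |u|_J\le1\}\quad\text{is a compact subset of }Y\,.
\end{equation}
This holds, for instance, if \(X\) is reflexive and compactly embedded into \(Y\). For \(1<p<\infty\) we set \(H=\frac1p|\cdot|_H^p\) and \(J=\frac1p|\cdot|_J^p\), with \(J=\infty\) outside \(X\). The Rayleigh quotient is \(R=J/H\), and \(\lambda_*>0\) denotes its minimum.

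\begin{definition}[Eigenvector]
An element \(u\in X\setminus\{0\}\) is an eigenvector with eigenvalue \(\lambda=R(u)\) if \(\partial J(u)\cap\lambda\,\partial H(u)\neq\emptyset\).
\end{definition}

Starting from \(u^0\in X\) with \(|u^0|_H=1\), the inverse power method reads
\begin{equation}\label{eq:ipm}\tag{IPM}
\zeta^k\in\partial H(u^k)\,,\qquad u^{k+1/2}\in\partial J^*(\zeta^k)\,,\qquad u^{k+1}=\frac{u^{k+1/2}}{|u^{k+1/2}|_H}\,,
\end{equation}
where \(J^*\) is the Fenchel conjugate. A \emph{run} is any sequence obtained in this way, with arbitrary choices of the subgradients.

\begin{example}\label{ex:graph}
On a graph with \(n\) vertices, take
\[
|u|_J^p=\sum_{i<j}w_{ij}|u_i-u_j|^p+\sum_i\kappa_i|u_i|^p\,,\qquad |u|_H^p=\sum_i\nu_i|u_i|^p\,,
\]
with \(\nu_i>0\) and with \(w_{ij},\kappa_i\ge0\) such that \(|\cdot|_J\) is a norm. This gives the graph \(p\)-Laplacian. The finite difference scheme used in \cite[Section 4]{LFT} is of this form.
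\end{example}

\begin{example}\label{ex:star}
Let \(|u|_J=\|u'\|_{L^p}\) and \(|u|_H=\|u\|_{L^p}\) for continuous functions on a star made of \(n\ge3\) unit intervals, with zero values at the outer ends. If \(S\) is a Dirichlet eigenfunction of the unit interval, then \((c_1S,\dots,c_nS)\) is an eigenfunction of the star whenever \(c\ne0\) and \(\sum_i|c_i|^{p-2}c_i=0\). Thus normalized eigenfunctions need not be isolated.
\end{example}

Laubmann, Friedrich, and Tenbrinck \cite[Theorem 2]{LFT} prove, for reflexive spaces, that some subsequence of a run converges to an eigenvector. They monitor the iteration through the cosine similarity \(\cosim(u,\zeta)=\langle\zeta,u\rangle/(|u|_H|\zeta|_{H^*})\) and through a duality gap. At \((u^{k+1},\zeta^k)\) their duality gap equals \(R(u^{k+1})^{-1/p}\gap_k\), where
\[
\gap_k\coloneqq1-\cosim(u^{k+1},\zeta^k)\,.
\]
We call \(\gap_k\) the \emph{relative duality gap}. Their theorem leaves open how fast it decays and whether the whole sequence converges. These are the questions we address.

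\subsection*{Related work and contributions of the paper}
Nonlinear power methods go back to Boyd \cite{Boyd}. Subsequential convergence was shown by Hein and B\"uhler \cite{HB} in finite dimensions, and by Ercole \cite{Ercole} and in \cite{LFT} in Banach spaces. The recent dual-norm power method of \cite{LFT2} agrees with \eqref{eq:ipm} up to scaling, and \cite[Proposition 2.3]{LFT2} again provides a convergent subsequence. Hynd and Lindgren \cite{HL} obtain convergence of suitably scaled iterates, to a ground state or to zero, when \(\lambda_*\) is simple. For a related flow, Shimoyama \cite{Shimoyama} proves convergence at a simple isolated eigenvalue.

In finite dimensions, \eqref{eq:ipm} is closely related to the difference-of-convex algorithm. Individual runs of that algorithm converge under the Kurdyka--\L ojasiewicz property, combined with strong convexity or smoothness hypotheses \cite{LHP,LPT}; see \cite{CFS} for Bregman proximal methods. Length bounds that are uniform in the starting point are known for definable gradient flows \cite{Kurdyka} and for gradient descent with a locally Lipschitz gradient \cite{Josz}. Colbrook \cite{Colbrook} used the definability of Example~\ref{ex:graph}, jointly in \(p\) and the weights, to bound the number of its eigenvalues. For the \(p\)-Laplacian on metric graphs, the first eigenvalue is studied in \cite{DPR} and the variational eigenvalues in \cite{HKMP}.

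We attach to the \(k\)-th iteration an angle \(\theta_k\) with \(\gap_k\le\theta_k^2/2\). Under \eqref{eq:compact} alone, the angles are square summable and every cluster point is an eigenvector (Theorem~\ref{thm:general}). This elementary result removes reflexivity from \cite{LFT,LFT2} and gives \(\min_{k<N}\gap_k=O(N^{-1})\). Our two main results show that the angles themselves are summable.

The first main result, Theorem~\ref{thm:definable}, concerns an arbitrary definable family of pairs of norms on \(\R^n\). It gives one constant \(C\) such that all runs for all members of the family satisfy
\[
\sum_{k=0}^\infty\theta_k\le C\,,\qquad\text{and hence}\qquad\min_{k<N}\gap_k\le\frac{C^2}{2N^2}\,.
\]
Moreover, the eigenvalue error of each run is \(o(1/k)\). Both unit balls may have corners, faces, and points of vanishing curvature, and no spectral gap or condition number enters \(C\).

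The second main result, Theorem~\ref{thm:metric}, is infinite-dimensional. For \(|u|_J=\|u'\|_{L^p}\) and \(|u|_H=\|u\|_{L^r}\) on a compact metric graph, with \(1<p\le r<\infty\), the whole sequence converges from every initial datum, with a rate. The limit may change sign, vanish on whole edges, or lie in a continuum of eigenfunctions. We also obtain that the full spectrum is discrete. Simon's method \cite{Simon} does not apply directly, since the energy is in general neither analytic nor uniformly elliptic. We know of no earlier versions of these two theorems.

Our proofs borrow several ideas. Selecting a worst point on every level is the talweg argument of \cite{Kurdyka,BDLM}. We combine it with Glaeser's inequality for nonnegative functions \cite{Glaeser} and with a derivative bound familiar from the Yomdin--Gromov lemma \cite{Gromov}. This combination is what replaces the curvature hypotheses. The reduction on metric graphs is modeled on broken geodesics \cite{Milnor}, and the passage to the dual problem follows the point of view of \cite{LFT}.

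\subsection*{Structure of this work}
Section~\ref{sect:angles} introduces the angles in Banach spaces and reduces their summability to a one-dimensional integral. Section~\ref{sect:definable} bounds this integral for definable norms and shows that the resulting rates are optimal. Section~\ref{sect:metric} is devoted to metric graphs. Open questions are collected in Section~\ref{sect:conclusion}.

\subsection*{Notation and prerequisites from o-minimal geometry}
We write \(r'=r/(r-1)\), \(q=p'\), and \(\varphi_r(t)=|t|^{r-2}t\), so that \(\varphi_{r'}=\varphi_r^{-1}\). The Euclidean norm is \(\|\cdot\|\). The norm of \(Y^*\) is \(|\cdot|_{H^*}\), and \(|\zeta|_{J^*}=\max_{u\in B_J}\langle\zeta,u\rangle\). Positive constants \(c,C\) may change from line to line.

\emph{Definable} means definable in a fixed o-minimal expansion of the real field \cite{vdD}. Examples are the semialgebraic sets and the structure \(\R_{\exp}\) \cite{Wilkie}, in which \((t,p)\mapsto|t|^p\) is definable. Any such structure can be enlarged to one containing \(\exp\) \cite{Speissegger}. The structure \(\R_{\rm an}^\R\), generated by the restricted analytic functions and the individual real powers, is o-minimal and polynomially bounded \cite{Miller}. Infima, inverses, and derivatives preserve definability, also in families. We use three further facts.
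\begin{itemize}
\item[(O1)] For a definable family of functions \(f_\omega\colon T_\omega\to\R\) with \(T_\omega\subset\R\), there is a number \(N_0\) such that every \(T_\omega\) splits into at most \(N_0\) points and open intervals, and on each interval \(f_\omega\) is \(C^2\) and either constant or strictly monotone \cite[Chapters 3 and 7]{vdD}.
\item[(O2)] A definable family of nonempty sets has a definable selection \cite[Chapter 6]{vdD}.
\item[(O3)] Let \(W\) be a \(C^1\) function on a bounded open subset of a Euclidean space, definable in a polynomially bounded structure, and let \(W_0\in\R\). Then there are \(C,\varepsilon,\kappa>0\) such that \(|W-W_0|\le C\|\nabla W\|^{1+\kappa}\) wherever \(|W-W_0|<\varepsilon\). This is the polynomially bounded case of \cite[Theorem 1]{Kurdyka}, applied to \(\pm(W-W_0)\).
\end{itemize}

\section{Primal and dual angles of the iteration}\label{sect:angles}
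In this section we assume only \eqref{eq:compact}. We express the decrease of the Rayleigh quotient through two angles, one for each norm, and then relate their sum to convergence.

\subsection{Convergence of subsequences}
\begin{definition}[Steps and angles]
A \emph{step} is a triple \((u,\zeta,v)\in X\times Y^*\times X\) with
\[
|u|_H=|v|_H=|\zeta|_{H^*}=\langle\zeta,u\rangle=1\,,\qquad\langle\zeta,v\rangle=|\zeta|_{J^*}|v|_J\,.
\]
Its \emph{levels} are \(a=\log|u|_J\), \(b=-\log|\zeta|_{J^*}\), and \(a^+=\log|v|_J\), and its \emph{descent} is \(\Delta=a-a^+\). Its \emph{angle} is \(\theta=\theta^H+\theta^J\), where \(\theta^H,\theta^J\in[0,\pi/2)\) are given by
\[
\cos\theta^H=\langle\zeta,v\rangle\,,\qquad\cos\theta^J=\frac{\langle\zeta,u\rangle}{|\zeta|_{J^*}|u|_J}\,.
\]
\end{definition}

The subgradients of a power of a norm are positive multiples of norming functionals. Hence \eqref{eq:ipm} says exactly that each \((u^k,\zeta^k,u^{k+1})\) is a step. We index its data by \(k\), so that \(R(u^k)=e^{pa_k}\) and \(\gap_k=1-\cos\theta^H_k\). Likewise, \(u\) with \(|u|_H=1\) is an eigenvector if and only if \((u,\zeta,u)\) is a step for some \(\zeta\). We call \(\sum_k\theta_k\) the \emph{total angle} of the run.

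\begin{lemma}[Descent and angles]\label{lem:descent}
Every step satisfies \(a^+\le b\le a\), \(\cos\theta^H\ge e^{-\Delta}\), and \(\theta^2\le4\Delta\).
\end{lemma}
\begin{proof}
By definition, \(\cos\theta^H=e^{a^+-b}\) and \(\cos\theta^J=e^{b-a}\). This gives the first two claims. Since \(-\log\cos s\ge s^2/2\) on \([0,\pi/2)\), we also get \(\Delta\ge\frac12(\theta^H)^2+\frac12(\theta^J)^2\ge\theta^2/4\).
\end{proof}

\begin{theorem}[Convergence under compactness]\label{thm:general}
Assume \eqref{eq:compact}. Along every run, \(R(u^k)\) decreases to a limit \(\lambda\), and
\[
\sum_{k=0}^\infty\theta_k^2\le\frac4p\log\frac{R(u^0)}{\lambda_*}\,,\qquad\min_{k<N}\gap_k\le\frac1{pN}\log\frac{R(u^0)}{\lambda_*}\,.
\]
The run is relatively compact in \(Y\), and each cluster point is an eigenvector with eigenvalue \(\lambda\). If \((X,|\cdot|_J)\) is reflexive and has the Radon--Riesz property, then each subsequence converging in \(|\cdot|_H\) also converges in \(|\cdot|_J\).
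\end{theorem}
\begin{proof}
By Lemma~\ref{lem:descent}, \(a_k\) and \(b_k\) decrease to a common limit \(a_\infty\ge\frac1p\log\lambda_*\). Summing \(\theta_k^2\le4\Delta_k\) and \(\gap_k\le\Delta_k\) gives the two estimates. The run lies in the compact set \(e^{a_0}B_J\).

Let \(u^{k_l}\to\bar u\) in \(Y\), and let \(\bar\zeta\) be a weak\(^*\) cluster point of \((\zeta^{k_l})_l\). Since \(\langle\zeta^{k_l},\bar u\rangle\to1\), we have \(\langle\bar\zeta,\bar u\rangle=|\bar\zeta|_{H^*}=|\bar u|_H=1\). Lower semi-continuity yields \(|\bar u|_J\le e^{a_\infty}\) and \(|\bar\zeta|_{J^*}\le e^{-a_\infty}\). As \(1=\langle\bar\zeta,\bar u\rangle\le|\bar\zeta|_{J^*}|\bar u|_J\), both are equalities. Thus \((\bar u,\bar\zeta,\bar u)\) is a step, and \(|u^{k_l}|_J\to|\bar u|_J\). If \(X\) is reflexive, then also \(u^{k_l}\rightharpoonup\bar u\) in \(X\), and the Radon--Riesz property gives strong convergence.
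\end{proof}

\begin{remark}
The Radon--Riesz property is used tacitly in the proof of \cite[Theorem 2]{LFT}, and convergence in \(|\cdot|_J\) can fail without it. On \(Y=\R\times\ell^2\), take \(|(s,x)|_H=\max\{|s|,\|x\|_{\ell^2}\}\) and \(|(s,x)|_J=\max\{|s|,\|(jx_j)_j\|_{\ell^2}\}\). Then \(u^k=(1,e_{k+1}/(k+1))\), \(\zeta^k=(1,0)\) is a run with \(|u^k-u^l|_J=\sqrt2\) for \(k\ne l\).
\end{remark}

\subsection{The total angle}
\begin{definition}[Descent profile]
For \(t\in\R\), let \(m(t)\in[0,\infty]\) be the infimum of \(\Delta\) over all steps with \(a^+\le t\le a\).
\end{definition}

If \(\lambda\) is an eigenvalue, then \(m(\frac1p\log\lambda)=0\). Along a run we have \(m\le\Delta_k\) on the interval \([a_{k+1},a_k]\), which has length \(\Delta_k\). Therefore
\begin{equation}\label{eq:profile}
\theta_k\le2\sqrt{\Delta_k}\le2\int_{a_{k+1}}^{a_k}\frac{dt}{\sqrt{m(t)}}\,.
\end{equation}
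Both main theorems will follow from the integrability of \(m^{-1/2}\).

To pass from angles to distances we use the Mazur map \(V_r(f)=|f|^{r/2-1}f\). The next lemma is a signed form of the stability of H\"older's inequality \cite{Aldaz}.

\begin{lemma}[Angles in \(L^r\)]\label{lem:mazur}
Let \(1<r<\infty\), let \(f,g\) be unit vectors of an \(L^r\)-space, and let \(\vartheta=\arccos\int\varphi_r(f)g\). Then
\begin{align*}
\|V_rf-V_rg\|_{L^2}&\le\max\{r,r'\}^{1/2}\,\vartheta\,,\\
\|f-g\|_{L^r}&\le C_r\|V_rf-V_rg\|_{L^2}^{\min\{1,2/r\}}\,.
\end{align*}
If \(r\ge2\), then also \(\|\varphi_r(f)-\varphi_r(g)\|_{L^{r'}}\le C_r\vartheta\).
\end{lemma}
\begin{proof}
Put \(\tau=1/\max\{r,r'\}\le\frac12\). For \(x,y\ge0\), the weighted arithmetic-geometric mean inequality gives
\[
\tau x^2+(1-\tau)y^2-\tau(x-y)^2=2\tau xy+(1-2\tau)y^2\ge x^{2\tau}y^{2-2\tau}\,.
\]
Hence \(\frac1{r'}|f|^r+\frac1r|g|^r-\varphi_r(f)g\ge\tau(V_rf-V_rg)^2\) where \(fg\ge0\). Where \(fg<0\), the left-hand side is at least \(\tau(|f|^r+|g|^r)\ge\frac\tau2(V_rf-V_rg)^2\). Integration and \(1-\cos\vartheta\le\vartheta^2/2\) prove the first estimate. The other two follow, with \(s=r\) and \(s=r'\), because \(F\mapsto|F|^{2/s-1}F\) is H\"older continuous with exponent \(\min\{1,2/s\}\) from the unit sphere of \(L^2\) to that of \(L^s\) \cite[Section 9.1]{BL}.
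\end{proof}

\begin{proposition}[Convergence of the whole sequence]\label{prop:whole}
Suppose that one of the norms \(|\cdot|_H\), \(|\cdot|_J\), denoted by \(|\cdot|\), has the form \(|u|=\|Bu\|_{L^r}\) with \(B\) linear and \(1<r<\infty\). Then a run with finite total angle converges in \(|\cdot|\) to an eigenvector \(\bar u\), and
\[
\left|\frac{u^k}{|u^k|}-\frac{\bar u}{|\bar u|}\right|\le C_r\Big(\sum_{j\ge k}\theta_j\Big)^{\min\{1,2/r\}}\,.
\]
\end{proposition}
\begin{proof}
Let \(f_k=Bu^k/|u^k|\). The norm \(|\cdot|\) is differentiable away from zero, so the only norming functional of \(u^k\) is \(h\mapsto\int\varphi_r(f_k)Bh\). Thus \(\cos\theta_k^H=\int\varphi_r(f_k)f_{k+1}\) if \(|\cdot|=|\cdot|_H\), and \(\cos\theta_k^J=\int\varphi_r(f_{k+1})f_k\) if \(|\cdot|=|\cdot|_J\). In both cases Lemma~\ref{lem:mazur} gives
\begin{equation}\label{eq:length}
\sum_{j\ge k}\|V_rf_{j+1}-V_rf_j\|_{L^2}\le\max\{r,r'\}^{1/2}\sum_{j\ge k}\theta_j\,.
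\end{equation}
By the same lemma, the asserted bound holds with any \(u^l\), \(l\ge k\), in place of \(\bar u\). Now let \(l\to\infty\) along a subsequence converging in \(Y\), and use Theorem~\ref{thm:general} and the lower semi-continuity of \(|\cdot|\).
\end{proof}

\section{The inverse power method for definable norms}\label{sect:definable}
Throughout this section \(X=Y=\R^n\), and the o-minimal structure contains \(\exp\). A \emph{definable family of pairs of norms} consists of a definable parameter set \(P\) and two definable functions on \(P\times\R^n\) which, for each \(\omega\in P\), are norms \(|\cdot|_J\) and \(|\cdot|_H\). A single definable pair is a special case.

\subsection{A uniform bound on the total angle}
We need to compare the slope of a linear functional on a convex body with the square root of its distance from the maximal value. On a nonsmooth body no uniform comparison holds. Along a definable curve, however, there is one with an integrable weight.

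\begin{lemma}[Glaeser inequality along definable curves]\label{lem:glaeser}
Consider a definable family of maps \(\zeta\colon T\to\R^n\) with \(T\subset\R\) and \(\|\zeta\|\le\sqrt n\). There is a constant \(C\) such that each member admits a function \(G\colon T\to[0,\infty)\) with \(\int_TG\le C\) and the following property. For all but finitely many \(t\in T\),
\[
|\langle\zeta'(t),v\rangle|\le G(t)\sqrt{1-\langle\zeta(t),v\rangle}
\]
holds for every \(v\in\R^n\) with \(\|v\|\le1\) and \(\sup_{s\in T}\langle\zeta(s),v\rangle\le1\).
\end{lemma}
\begin{proof}
By (O1) we can split \(T\) into a uniformly bounded number of points and open intervals, such that on each interval \(\zeta\) is \(C^2\) and either constant, or \(|\zeta_j'|=\max_i|\zeta_i'|>0\) for a fixed index \(j\). On the points and the intervals of constancy we put \(G=0\).

On each other interval we use \(x=\zeta_j(t)\) as a parameter and write \(\zeta(t)=\gamma(x)\), \(x\in(x_-,x_+)\). Then \(|\gamma_i'|\le1\) and \(x_+-x_-\le2\sqrt n\). The maps \(\gamma\) again form a definable family. After a further uniformly bounded subdivision, we may therefore assume that every \(\gamma_i''\) is monotone and does not change sign.

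Let \(d(x)=\min\{x-x_-,x_+-x\}\). On one side of \(x\) we have \(|\gamma_i''|\ge|\gamma_i''(x)|\), so
\[
d(x)\,|\gamma_i''(x)|\le\Big|\int_{x_-}^{x_+}\gamma_i''\Big|\le2\,.
\]
For \(v\) as in the statement, the function \(f=1-\langle\gamma,v\rangle\) thus satisfies \(f\ge0\), \(|f'|\le\sqrt n\), and \(|f''|\le2\sqrt n/d\). Fix \(x\) and put \(h=-f'(x)d(x)/(4\sqrt n)\). Since \(|h|\le d(x)/4\), we have \(|f''|\le4\sqrt n/d(x)\) between \(x\) and \(x+h\). Taylor's formula gives
\[
0\le f(x+h)\le f(x)+f'(x)h+\frac{2\sqrt n}{d(x)}h^2=f(x)-\frac{d(x)f'(x)^2}{8\sqrt n}\,.
\]
So the claimed inequality holds with \(G(t)=\big(8\sqrt n/d(\zeta_j(t))\big)^{1/2}|\zeta_j'(t)|\). The integral of this function over the interval is \((8\sqrt n)^{1/2}\int_{x_-}^{x_+}d^{-1/2}\le8\sqrt{2n}\). It remains to sum over the intervals.
\end{proof}

\begin{theorem}[Uniform bound on the total angle]\label{thm:definable}
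For every definable family of pairs of norms on \(\R^n\) there is a constant \(C\) such that every run of \eqref{eq:ipm}, for every member of the family, satisfies
\[
\sum_{k=0}^\infty\theta_k\le C\qquad\text{and}\qquad\min_{k<N}\gap_k\le\frac{C^2}{2N^2}\quad\text{for all }N\ge1\,.
\]
Moreover, for each run the limiting eigenvalue \(\lambda\) satisfies \(R(u^k)-\lambda=o(1/k)\).
\end{theorem}
\begin{proof}
We first choose coordinates. We then treat steps with large and with small descent separately, and finally derive the rate.

\emph{Step 1.} By John's theorem, each of the two norms lies between a Euclidean norm and \(\sqrt n\) times that norm. Diagonalizing the two Euclidean norms simultaneously, we find coordinates and a matrix \(D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\), \(\sigma_i>0\), with
\[
\|u\|\le|u|_H\le\sqrt n\,\|u\|\,,\qquad\|Du\|\le|u|_J\le\sqrt n\,\|Du\|\,.
\]
Levels and angles do not depend on the coordinates. Adding the change of coordinates and \(D\) to the parameters gives another definable family. We may thus assume these inequalities for all members. Every step \((u,\zeta,v)\) then satisfies
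\begin{equation}\label{eq:john}
\|v\|\le1\,,\qquad\|\zeta\|\le\sqrt n\,,\qquad\|Dv\|\le e^{a^+}\,,\qquad\|D^{-1}\zeta\|\le\sqrt n\,e^{-b}\,.
\end{equation}

\emph{Step 2.} We count the indices with \(\Delta_k>1\). For any step we have \(\langle\zeta,v\rangle=e^{a^+-b}\). By \eqref{eq:john}, some index \(i\) therefore satisfies
\[
\frac{e^{a^+-b}}n\le|\zeta_iv_i|\le\sqrt n\,\min\Big\{\frac{e^{a^+}}{\sigma_i},\,\sigma_ie^{-b}\Big\}\,.
\]
With \(L=\frac32\log n\), this gives \(a^+-L\le\log\sigma_i\le b+L\le a+L\). Hence each \([a_{k+1},a_k]\) meets one of the \(n\) intervals \([\log\sigma_i-L,\log\sigma_i+L]\). The intervals \([a_{k+1},a_k]\) have disjoint interiors, so at most \(n(2L+2)\) of them are longer than \(1\). They contribute at most \(\pi n(2L+2)\) to the total angle.

\emph{Step 3.} Let \(T=\{t\mid m(t)\le1\}\). If \(\Delta_k\le1\), then \([a_{k+1},a_k]\subset T\). In view of \eqref{eq:profile}, the bound on the total angle follows once we prove
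\begin{equation}\label{eq:integral}
\int_T\frac{dt}{\sqrt{m(t)}}\le C\quad\text{uniformly in the family.}
\end{equation}
The set of steps is compact, so the infimum defining \(m(t)\) is attained for \(t\in T\). By (O2) we select a minimizing step \((u(t),\zeta(t),v(t))\), definably in \(t\) and the parameters. Let \(b(t)\) be its middle level, and put \(\eta(t)=t-b(t)\). Both \(t\) and \(b(t)\) lie in an interval of length \(m(t)\), so
\[
|\eta(t)|\le m(t)\le1\,.
\]
Apart from finitely many exceptions, \(t\in T\) is an interior point at which \(\zeta\) and \(b\) are differentiable. For \(s\) near such a point, the definition of the dual norm gives
\[
b(s)\le-\log\frac{\langle\zeta(s),v(t)\rangle}{|v(t)|_J}\,,
\]
with equality at \(s=t\). Consequently,
\[
b'(t)=-\frac{\langle\zeta'(t),v(t)\rangle}{\langle\zeta(t),v(t)\rangle}\,.
\]
By Lemma~\ref{lem:descent}, \(\langle\zeta(t),v(t)\rangle\ge e^{-m(t)}\ge\max\{\frac13,1-m(t)\}\). Also \(\langle\zeta(s),v(t)\rangle\le|\zeta(s)|_{H^*}|v(t)|_H=1\) for all \(s\in T\). Together with \eqref{eq:john}, this allows us to apply Lemma~\ref{lem:glaeser} with \(v=v(t)\). For all but finitely many \(t\in T\) we obtain
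\begin{equation}\label{eq:key}
1=\eta'(t)+b'(t)\le|\eta'(t)|+3G(t)\sqrt{m(t)}\,.
\end{equation}
If \(m\) vanished on an interval, then so would \(\eta\), contradicting \eqref{eq:key}. Since \(m\) is definable, it has only finitely many zeros. We divide \eqref{eq:key} by \(\sqrt m\) and integrate. The integral of \(G\) is uniformly bounded. By (O1), \(T\) consists of a uniformly bounded number of points and of intervals on which \(\eta\) is constant or strictly monotone. Where \(\eta\) is constant, the term with \(\eta'\) vanishes. On an interval \(I\) of strict monotonicity,
\[
\int_I\frac{|\eta'|}{\sqrt m}\le\int_I\frac{|\eta'|}{\sqrt{|\eta|}}\le\int_{-1}^1\frac{ds}{\sqrt{|s|}}=4\,.
\]
This proves \eqref{eq:integral} and the bound on the total angle. The bound on the gap follows from \(\gap_k\le\theta_k^2/2\).

\emph{Step 4.} Fix a run and put \(s_k=a_k-a_\infty\). We may assume \(s_k>0\) for all \(k\). As \(\Delta_k\to0\), the set \(T\) contains an interval \((a_\infty,a_\infty+\varepsilon)\). For small \(\varepsilon\), the function \(m\) is positive and monotone there. It is nondecreasing because \(m(a_k)\le\Delta_k\to0\). For large \(k\) we thus get from \eqref{eq:integral}
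\[
\frac{s_k}{\sqrt{\Delta_k}}\le\frac{s_k}{\sqrt{m(a_k)}}\le\int_{a_\infty}^{a_k}\frac{dt}{\sqrt{m(t)}}\longrightarrow0\,.
\]
Hence \(1/s_{k+1}-1/s_k\ge\Delta_k/s_k^2\to\infty\), which implies \(ks_k\to0\). Since \(R(u^k)=\lambda e^{ps_k}\), the last assertion follows.
\end{proof}

\begin{example}[Graph \(p\)-Laplacian]
The pairs of Example~\ref{ex:graph}, with \(p\) and all weights as parameters, form one family definable in \(\R_{\exp}\). Their total angles are therefore bounded by a number \(C(n)\). By Proposition~\ref{prop:whole} every run converges. By \eqref{eq:length}, the length of the sequence \((V_pu^k)_k\) in \(\ell^2(\nu)\) is at most \(\max\{p,q\}^{1/2}C(n)\), regardless of the weights and the initial vector. Theorem~\ref{thm:definable} applies equally to discrete total variations, mixed norms, and Schatten norms, in any combination.
\end{example}

\begin{remark}[Proximal power method]
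Up to normalization, the proximal power method is \eqref{eq:ipm} with \(H\) replaced by the Moreau envelope \(J_\tau(u)=\inf_v\{\frac1\tau H(v-u)+J(v)\}\), see \cite[Section 3.2]{LFT}. Adding \(\tau>0\) to the parameters of a definable family, we obtain a bound on the total angle for the pair \((J,J_\tau)\) that is independent of the step size.
\end{remark}

\subsection{Optimality of the results}
In the following three examples, \(p=2\) and \(|\cdot|_H\) is the Euclidean norm.

\begin{example}[The rates \(N^{-2}\) and \(N^{-1}\)]
Let \(J(u)=\frac12\langle Au,u\rangle\) with \(A=\operatorname{diag}(1,1+\frac1N)\), and let \(u^0=(1,1)/\sqrt2\). The polar angle of \(u^k\) is \(\arctan\big((1+\frac1N)^{-k}\big)\), so \(\theta_k^H\ge1/(2eN)\) for \(k<N\). Thus the order \(N^{-2}\) in Theorem~\ref{thm:definable} is attained by \(2\times2\) matrices.

Now replace \(A\) and \(u^0\) by their \(N\)-fold tensor powers. The iterates become tensor powers as well, so the cosines are raised to the power \(N\). We get \(\gap_k\ge1-\exp(-1/(8e^2N))\) for \(k<N\), while \(R(u^0)\le e\lambda_*\). Hence the order \(N^{-1}\) in Theorem~\ref{thm:general} is optimal, and the constant in Theorem~\ref{thm:definable} cannot be independent of \(n\), even for matrices.
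\end{example}

\begin{example}[A single pair of norms]
Let \(j\ge2\) be an integer and \(h(\psi)=1-\varepsilon\sin^{2j}\psi\), with \(\varepsilon\in(0,1)\) so small that \(h+h''>0\). In polar coordinates, \(|\zeta|_{J^*}=\|\zeta\|h(\psi)\) defines a semialgebraic norm on \(\R^2\). For small \(\psi_0>0\), the polar angles of the iterates obey
\[
\psi_{k+1}=\psi_k+\arctan\frac{h'(\psi_k)}{h(\psi_k)}=\psi_k-(2j\varepsilon+o(1))\,\psi_k^{2j-1}\,.
\]
So \(\psi_k\asymp k^{-1/(2j-2)}\), which gives \(\theta_k^H\asymp k^{-1-1/(2j-2)}\) and \(R(u^k)-\lambda\asymp k^{-1-1/(j-1)}\). As \(j\) is arbitrary, the exponents in Theorem~\ref{thm:definable} cannot be improved even with constants depending on the run.
\end{example}

\begin{example}[Definability cannot be dropped]\label{ex:spiral}
We adapt the classical spiraling gradient trajectory, cf.\ \cite{AMA}. For \(k\ge k_0\), with \(k_0\) large, let \(x_k\in\R^3\) be the unit vector in the direction
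\[
(\rho_k\cos\log k,\ \rho_k\sin\log k,\ 2)\,,\qquad\rho_k=1+1/\log k\,.
\]
All products \(\langle x_k,x_j\rangle\) are positive, and we set \(c(k,j)=-\log\langle x_k,x_j\rangle\). As \(k\to\infty\) and \(l/k\to0\), the ratio of \(c(k,k+l)\) to \(l^2/(10k^2)\) tends to \(1\). Fix \(\delta>0\) such that this ratio lies in \([0.9,1.1]\) for large \(k\) and \(1\le l\le\delta k\). Put \(\varepsilon_k=2\sum_{i\ge k}c(i,i+1)=O(1/k)\), and let \(B_J\) be the closed convex hull of the points \(\pm e^{-\varepsilon_k}x_k\). We claim that
\[
c(k,k+1)+\varepsilon_{k+1}-\varepsilon_j<c(k,j)\qquad\text{for all }j\ne k+1\,.
\]
For \(j\le k\) the left-hand side is negative. For \(j=k+l\) with \(2\le l\le\delta k\), the claim follows from \(1.1(2l-1)<0.9\,l^2\). For \(l>\delta k\), the left-hand side is \(O(1/k)\), while \(c(k,j)\) is at least a constant times \((\rho_k-\rho_j)^2\), hence at least a constant times \((\log k)^{-4}\), uniformly in \(j\).

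It follows that \(e^{-\varepsilon_{k+1}}x_{k+1}\) is the only maximizer of \(\langle x_k,\cdot\rangle\) on \(B_J\). So \((x_k)_k\) is the only run starting at \(x_{k_0}\). Its total angle is infinite, and its cluster points fill a circle.
\end{example}

\section{The inverse power method on metric graphs}\label{sect:metric}
We now turn to an infinite-dimensional problem. Let \(\Gamma\) be the disjoint union of edges \([0,\ell_i]\), \(i=1,\dots,n\). All function spaces on \(\Gamma\) are understood edgewise. For \(w\in W^{1,1}(\Gamma)\), put \(\tr w=(w_i(0),w_i(\ell_i))_i\in\R^{2n}\). Let \(Q\) be the diagonal matrix that changes the sign of the entries belonging to left endpoints, so that
\[
\int_\Gamma(zw'+z'w)=\langle Q\tr z,\tr w\rangle\,.
\]
The vertex conditions are encoded by a subspace \(L\subset\R^{2n}\), and we set
\begin{equation}\label{eq:metric}
X=\{u\in W^{1,p}(\Gamma)\mid\tr u\in L\}\,,\qquad|u|_J=\|u'\|_{L^p}\,,\qquad|u|_H=\|u\|_{L^r}\,.
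\end{equation}
We assume that \(X\) contains no nonzero edgewise constant function. Then \(|\cdot|_J\) is equivalent to the \(W^{1,p}\)-norm on \(X\), and \eqref{eq:compact} holds with \(Y=L^r(\Gamma)\). This covers every connected compact metric graph with at least one Dirichlet vertex and continuity and Kirchhoff conditions elsewhere. The \(p\)-Laplace eigenproblem is the case \(r=p\).

\subsection{A \L ojasiewicz inequality}
We state the inequality for general exponents, because we will apply it to the primal problem if \(r\ge2\) and to the dual problem if \(r<2\).

\begin{proposition}[\L ojasiewicz inequality]\label{prop:loj}
Let \(\alpha>1\), \(\beta\ge\max\{\alpha,2\}\), \(\mu,K>0\), and \(\E_0\in\R\). Let \(M\subset\R^{2n}\) be a subspace, and put
\[
\E(w)=\int_\Gamma\frac{|w'|^\alpha}\alpha-\mu\frac{|w|^\beta}\beta\,.
\]
There are \(C,\varepsilon>0\) and \(\kappa\in(0,1)\) with the following property. Suppose that \(w\in C^1(\Gamma)\) and \(z=\varphi_\alpha(w')\in W^{1,1}(\Gamma)\) satisfy
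\[
\tr w\in M\,,\quad Q\tr z\in M^\perp\,,\quad\|w\|_{L^\infty},\|w'\|_{L^\infty}<K\,,\quad|\E(w)-\E_0|<\varepsilon\,.
\]
Then the residual \(\rho=z'+\mu\varphi_\beta(w)\) satisfies \(|\E(w)-\E_0|\le C\|\rho\|_{L^1}^{1+\kappa}\).
\end{proposition}
\begin{proof}
We replace \(w\) on short intervals by exact solutions of
\begin{equation}\label{eq:ode}
f'=\varphi_{\alpha'}(g)\,,\qquad g'=-\mu\varphi_\beta(f)\,,
\end{equation}
and apply (O3) to the energy of these broken solutions. Call a solution on an interval \emph{admissible} if \(|f|\le K+1\) and \(|g|\le K^{\alpha-1}+1\) there.

\emph{Step 1.} We describe the solutions. Along \eqref{eq:ode},
\begin{equation}\label{eq:conserved}
\frac{|g|^{\alpha'}}{\alpha'}+\mu\frac{|f|^\beta}\beta=\mu\frac{A^\beta}\beta
\end{equation}
for a constant \(A\ge0\). In particular \(|f|\le A\). Admissible solutions have \(A\le A_0\) for a fixed \(A_0\). For \(A>0\), \eqref{eq:conserved} is a closed \(C^1\) curve on which the continuous vector field in \eqref{eq:ode} does not vanish. By separation of variables, the solution on this curve is periodic and unique up to translation. Let \((F,G)\) be the solution with \(A=1\), \(F(0)=0\), and \(G(0)>0\), and let \(\Pi\) be its period. By scaling, all solutions are given by
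\begin{equation}\label{eq:solutions}
f(x)=A\,F(A^{\beta/\alpha-1}x+x_0)\,,\qquad g(x)=A^{\beta/\alpha'}G(A^{\beta/\alpha-1}x+x_0)\,,
\end{equation}
with \(A\ge0\) and \(x_0\in[0,\Pi]\).

On the first quarter period, the inverse of \(F\) is a multiple of \(\int_0^t(1-s^\beta)^{-1/\alpha}ds\). This integral equals \(t\,\Phi_1(t^\beta)\) for \(t^\beta\le\frac12\), and it equals a constant minus \((1-t^\beta)^{1/\alpha'}\Phi_2(1-t^\beta)\) for \(t^\beta\ge\frac12\), where \(\Phi_1,\Phi_2\) are analytic on \((-1,1)\). The other quarter periods arise by reflection. Hence \(F\) and \(G\) are definable in \(\R_{\rm an}^\R\) on every bounded interval.

The zeros of \(G\) are simple, since \(|F|=1\) there. So \(|G|\) is at least a constant times the distance to its zero set. For \(0<A\le A_0\), \eqref{eq:solutions} then gives \(|g(x)|\ge cA^{\beta-1}\dist(x,Z)\), where \(Z\) is the zero set of \(g\) on \(\R\). As \(\beta\ge\alpha\), the spacing of \(Z\) is bounded below. If \(\alpha>2\), then \(-1<\alpha'-2<0\), and for every interval \(I\) of length at most \(1\) we conclude
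\begin{equation}\label{eq:weight}
A^{\beta-2}\int_I|g|^{\alpha'-2}\le CA^{\beta-2+(\beta-1)(\alpha'-2)}=CA^{(\beta-\alpha)/(\alpha-1)}\le C\,.
\end{equation}

\emph{Step 2.} We prove a stability estimate. Let \(I\) be a subinterval of an edge with length \(\ell\le1\), and let \((f,g)\) be admissible on \(I\) with \(f=w\) at both endpoints. Put \(\delta=\|z-g\|_{L^\infty(I)}\) and \(\sigma=\min\{1,\alpha'-1\}\). Note that \(\delta\) is bounded in terms of \(K\) and \(\alpha\). We claim that on \(I\), with \(C\) independent of \(\ell\),
\begin{equation}\label{eq:stab}
|w'-f'|+|w-f|\le C\delta^\sigma\,,\qquad|\varphi_\beta(w)-\varphi_\beta(f)|\le C\delta\,.
\end{equation}
The first estimate holds because \(\varphi_{\alpha'}\) is \(\sigma\)-H\"older on bounded sets. If \(\alpha\le2\), then \(\sigma=1\), and the second follows since \(\varphi_\beta\) is locally Lipschitz. If \(\alpha>2\), we use
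\[
|\varphi_\beta(w)-\varphi_\beta(f)|\le CA^{\beta-2}|w-f|+C|w-f|^{\beta-1}\,.
\]
The last term is at most \(C\delta\) because \(\sigma(\beta-1)\ge1\). The other term vanishes if \(A=0\). If \(A>0\), the elementary inequality \(|\varphi_{\alpha'}(z)-\varphi_{\alpha'}(g)|\le C|g|^{\alpha'-2}|z-g|\) gives \(|w-f|\le C\delta\int_I|g|^{\alpha'-2}\), and \eqref{eq:weight} completes the proof of \eqref{eq:stab}.

By Rolle's theorem, \(z-g\) has a zero in \(I\). Integrating \((z-g)'=\rho-\mu(\varphi_\beta(w)-\varphi_\beta(f))\) from there yields \(\delta\le\|\rho\|_{L^1(I)}+C\ell\delta\). For small \(\ell\) we obtain
\begin{equation}\label{eq:flux}
\delta\le2\|\rho\|_{L^1(I)}\,.
\end{equation}
The only bounds on \(w\) needed in this step are \(|w|\le K+1\) and \(|z|\le K^{\alpha-1}+1\). Hence \eqref{eq:flux} also shows that two admissible solutions with the same endpoint values of \(f\) coincide.

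\emph{Step 3.} We reduce to finite dimensions. Cut the edges into short pieces, and add continuity at the cuts to the conditions defining \(M\). As \(w\) and \(z\) are continuous at the cuts, all hypotheses persist. We may thus assume that the lengths \(\ell_i\) are as small as we need, in terms of \(\alpha,\beta,\mu,K\). The trace of \(w\) lies in the bounded open set
\[
U=\big\{\xi=(\xi_i^-,\xi_i^+)_i\ \big|\ |\xi_i^\pm|<K,\ |\xi_i^+-\xi_i^-|<K\ell_i\text{ for all }i\big\}\,.
\]
Let \(\tilde\E\) be obtained from \(\E\) by continuing \(|s|^\beta/\beta\) affinely, as a \(C^1\) function, for \(|s|>K+1\). For \(\xi\in U\), the direct method gives a minimizer \(f\) of \(\tilde\E\) among the functions in \(W^{1,\alpha}(\Gamma)\) with trace \(\xi\). By the Euler--Lagrange equation, \(g=\varphi_\alpha(f')\) satisfies \(|g'|\le\mu(K+1)^{\beta-1}\). By the mean value theorem, \(|f'|<K\) at some point of each edge. For short edges it follows that \(|g|\le K^{\alpha-1}+1\), and then that \(|f|\le K+1\). So \((f,g)\) is an admissible solution of \eqref{eq:ode} on every edge. It is unique by Step 2, and we denote it by \((f_\xi,g_\xi)\). Uniqueness and the Arzel\`a--Ascoli theorem show that it depends continuously on \(\xi\) in the uniform norm.

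Put \(W(\xi)=\E(f_\xi)=\tilde\E(f_\xi)\). Adding to \(f_\xi\) the edgewise affine function with trace \(h\), and using minimality and integration by parts, we get
\[
W(\xi+h)\le W(\xi)+\langle Q\tr g_\xi,h\rangle+o(\|h\|)\,,
\]
uniformly in \(\xi\). Exchanging \(\xi\) and \(\xi+h\) shows that \(W\in C^1(U)\) with \(\nabla W(\xi)=Q\tr g_\xi\).

In \eqref{eq:solutions}, the arguments of \(F\) and \(G\) stay bounded for admissible solutions, because \(\beta\ge\alpha\). Hence \(\tr g_\xi\) and the amplitudes \(A_i\) on the edges are functions of \(\xi\) definable in \(\R_{\rm an}^\R\). Integration by parts and \eqref{eq:conserved} give
\begin{align*}
\int_\Gamma|f_\xi'|^\alpha-\mu\int_\Gamma|f_\xi|^\beta&=\langle Q\tr g_\xi,\xi\rangle\,,\\
\frac1{\alpha'}\int_\Gamma|f_\xi'|^\alpha+\frac\mu\beta\int_\Gamma|f_\xi|^\beta&=\frac\mu\beta\sum_i\ell_iA_i^\beta\,.
\end{align*}
This linear system determines both integrals. Therefore \(W\) is definable in \(\R_{\rm an}^\R\).

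\emph{Step 4.} Let \(\xi=\tr w\in U\cap M\) and \((f,g)=(f_\xi,g_\xi)\). Since \(Q\tr z\perp M\), \eqref{eq:flux} gives
\[
\|\nabla(W|_{U\cap M})(\xi)\|\le\|\tr(g-z)\|\le C\|\rho\|_{L^1}\,.
\]
As \(w-f\) has zero trace, \(\int_\Gamma g(w'-f')=\mu\int_\Gamma\varphi_\beta(f)(w-f)\). The convexity of \(|\cdot|^\alpha\) and \(|\cdot|^\beta\), together with \eqref{eq:stab} and \eqref{eq:flux}, then yields
\[
|\E(w)-W(\xi)|\le\int_\Gamma|z-g||w'-f'|+\mu\int_\Gamma|\varphi_\beta(w)-\varphi_\beta(f)||w-f|\le C\|\rho\|_{L^1}^{1+\sigma}\,.
\]
If \(\varepsilon\) and \(\|\rho\|_{L^1}\) are below a suitable threshold, then \(W(\xi)\) is close enough to \(\E_0\) for (O3) to apply to \(W|_{U\cap M}\). The last two estimates then prove the assertion, after decreasing \(\kappa\) so that \(\kappa<\sigma\). If \(\|\rho\|_{L^1}\) exceeds the threshold, it suffices to enlarge \(C\).
\end{proof}

\subsection{Convergence of the inverse power method}
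\begin{theorem}[Convergence on metric graphs]\label{thm:metric}
Consider the norms \eqref{eq:metric} with \(1<p\le r<\infty\), where \(X\) contains no nonzero edgewise constant function.
\begin{itemize}
\item[(i)] For every \(\Lambda>0\) there are only finitely many eigenvalues below \(\Lambda\).
\item[(ii)] There is \(C=C(\Gamma,L,p,r,\Lambda)\) such that every run with \(R(u^0)\le\Lambda\) satisfies \(\sum_k\theta_k\le C\) and \(\min_{k<N}\gap_k\le C^2/(2N^2)\).
\item[(iii)] Every run converges in \(W^{1,p}(\Gamma)\) to an eigenfunction \(\bar u\). For some \(\epsilon>0\), which may depend on the limiting eigenvalue,
\[
\|u^k-\bar u\|_{W^{1,p}}=O(k^{-\epsilon})\,,\qquad R(u^k)-R(\bar u)=O(k^{-1-\epsilon})\,.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We first show that for every \(t_0\in\R\) there are \(c>0\) and \(\gamma\in(\frac12,1)\) with
\begin{equation}\label{eq:lower}
m(t)\ge c\,|t-t_0|^{2\gamma}\quad\text{for all }t\text{ near }t_0\,.
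\end{equation}
The three assertions are then deduced from this bound.

\emph{Step 1.} Put \(\lambda=e^{pt_0}\). Consider a step \((u,\zeta,v)\) for which \(d=a^+-t_0\) and \(\Delta\) are small. All constants below are uniform over such steps. We have \(\zeta=\varphi_r(u)\), and a positive multiple \(\chi\zeta\) is a subgradient of \(J\) at \(v\). With \(y=\varphi_p(v')\), this means \(\int_\Gamma yh'=\chi\int_\Gamma\varphi_r(u)h\) for all \(h\in X\), that is,
\[
-y'=\chi\varphi_r(u)\,,\qquad Q\tr y\in L^\perp\,.
\]
Testing with \(h=v\) and using Lemma~\ref{lem:descent}, we find
\[
R(v)=\lambda e^{pd}\,,\qquad\chi=\frac{R(v)}{\cos\theta^H}=\lambda e^{pd}\,(1+O(\Delta))\,.
\]
The functions \(u\) and \(v\) are bounded in \(W^{1,p}\), and \(y\) is bounded in \(L^q\). By the equation for \(y\), the functions \(u,v,y',y,v'\) are therefore continuous and uniformly bounded.

If \(r\ge2\), we apply Proposition~\ref{prop:loj} to \(w=v\), \(z=y\), with
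\[
\alpha=p\,,\quad\beta=r\,,\quad\mu=\lambda\,,\quad M=L\,,\quad\E_0=\lambda\Big(\frac1p-\frac1r\Big)\,.
\]
Here \(\E(v)-\E_0=(R(v)-\lambda)/p=\lambda d+O(d^2)\). The residual is \(\lambda\varphi_r(v)-\chi\varphi_r(u)\). Lemma~\ref{lem:mazur} gives \(\|\varphi_r(u)-\varphi_r(v)\|_{L^{r'}}\le C\theta^H\), so the residual is \(O(|d|+\sqrt\Delta)\) in \(L^1\) by Lemma~\ref{lem:descent}.

If \(r<2\), then \(p<2\) and \(q\ge r'>2\). We apply Proposition~\ref{prop:loj} to the dual variable \(w=y\), with
\[
\alpha=r'\,,\quad\beta=q\,,\quad\mu=\lambda^{r'-1}\,,\quad M=QL^\perp\,,\quad\E_0=\lambda^{r'}\Big(\frac1{r'}-\frac1q\Big)\,.
\]
Indeed, \(\tr y\in M\), and \(z=\varphi_{r'}(y')=-\chi^{r'-1}u\) satisfies \(Q\tr z\in QL=M^\perp\). Here
\[
\E(y)-\E_0=\frac{\chi^{r'}-\lambda^{r'}}{r'}-\lambda^{r'-1}\frac{R(v)-\lambda}q=\lambda^{r'}d+O(d^2+\Delta)\,.
\]
The residual is \(\lambda^{r'-1}v'-\chi^{r'-1}u'\). Since \(\cos\theta^J=\int_\Gamma\varphi_p(e^{-a^+}v')\,e^{-a}u'\) and \(p<2\), Lemma~\ref{lem:mazur} gives \(\|e^{-a^+}v'-e^{-a}u'\|_{L^p}\le C\theta^J\). Again the residual is \(O(|d|+\sqrt\Delta)\) in \(L^1\).

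In both cases we arrive at
\[
|d|\le C\big(|d|+\sqrt\Delta\big)^{1+\kappa}+C(d^2+\Delta)\,.
\]
Hence there is \(\varepsilon>0\) such that \(|d|\le C\Delta^{(1+\kappa)/2}\) whenever \(|d|\le2\varepsilon\) and \(\Delta\le\varepsilon\). Now let \(|t-t_0|\le\varepsilon\), and take any step with \(a^+\le t\le a\). If \(\Delta\le\varepsilon\), then \(|d|\le2\varepsilon\), and so \(|t-t_0|\le|d|+\Delta\le C\Delta^{(1+\kappa)/2}\). If \(\Delta>\varepsilon\), the same bound on \(|t-t_0|\) is trivial. This proves \eqref{eq:lower} with \(\gamma=1/(1+\kappa)\).

\emph{Step 2.} By \eqref{eq:lower}, the zeros of \(m\) have no accumulation point in \(\R\). All eigenvalues are at least \(\lambda_*\), so (i) follows. Since \(\gamma<1\), the function \(m^{-1/2}\) is locally integrable. It is thus integrable over \([\frac1p\log\lambda_*,\frac1p\log\Lambda]\), and \eqref{eq:profile} gives (ii).

For (iii), take \(t_0=a_\infty\) and \(s_k=a_k-a_\infty\). For large \(k\) we have \(s_k-s_{k+1}=\Delta_k\ge m(a_k)\ge cs_k^{2\gamma}\). As long as \(s_{k+1}>0\), convexity gives \(s_{k+1}^{1-2\gamma}-s_k^{1-2\gamma}\ge c(2\gamma-1)\). Therefore \(s_k=O(k^{-1/(2\gamma-1)})\), where \(1/(2\gamma-1)>1\). This is the rate for the eigenvalue. Finally, \eqref{eq:profile} and \eqref{eq:lower} yield \(\sum_{j\ge k}\theta_j\le Cs_k^{1-\gamma}\). Proposition~\ref{prop:whole}, applied to \(|u|_J=\|u'\|_{L^p}\), gives convergence of \(u^k/|u^k|_J\) in \(|\cdot|_J\) at an algebraic rate. As \(|u^k|_J=e^{a_\infty+s_k}\), the same holds for \(u^k\).
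\end{proof}

\begin{remark}[The condition \(p\le r\)]
Assertion (i), and with it \eqref{eq:lower}, can fail whenever \(r<p\), by the mechanism of Brasco and Franzina \cite{BF}. Let \(\Gamma\) consist of two unit intervals with Dirichlet conditions at all four ends, and let \(\lambda_j\to\infty\) be the eigenvalues of one interval. A nonzero solution of \(-(\varphi_p(u'))'=\varphi_r(u)\) in \(X\) has \(\int|u|^r=R(u)^{-s}\), where \(s=r/(p-r)>0\). Combining solutions on the two intervals produces the eigenvalues \((\lambda_1^{-s}+\lambda_j^{-s})^{-1/s}\), which accumulate at \(\lambda_1\).
\end{remark}

\section{Conclusion}\label{sect:conclusion}
Compactness makes the angles of the inverse power method square summable. By Example~\ref{ex:spiral}, it makes them neither summable nor forces convergence. We proved summability in two settings. For definable norms on \(\R^n\) the total angle is bounded uniformly over whole families of problems, which improves the rate of the best duality gap from \(N^{-1}\) to the optimal \(N^{-2}\). On compact metric graphs with \(1<p\le r<\infty\), the subsequence in \cite[Theorem 2]{LFT} can be replaced by the whole sequence, with a rate and without assumptions on the initial datum or the limit.

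Our argument gives no explicit value for the constant \(C(n)\) of the graph \(p\)-Laplacian, and its growth in \(n\) remains to be determined. For the \(p\)-Laplacian with \(p\ne2\) on a domain of dimension at least two, we obtain only Theorem~\ref{thm:general} for the continuous problem, and Theorem~\ref{thm:definable} for its graph discretizations. We do not know whether every run of the continuous problem converges.

\end{document}
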